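# The Sharp Convergence Rate of SOS Relaxations for Minimizing Sums of Rational Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of the sum of squares (SOS) hierarchy for minimizing a sum of $N$ rational functions over a compact basic semialgebraic set. For normalized ratios whose denominators have condition number at most $\kappa$, accuracy $\varepsilon\le 1/2$ is reached at order $O(\sqrt{N\kappa/\varepsilon}\,\log^2(N\kappa/\varepsilon))$. The implied constant depends only on the constraints and on a degree bound for the individual ratios. The same order suffices for the sign symmetry adapted hierarchy of Guo, Wang, and Zheng. The bound is optimal simultaneously in $N$, $\kappa$ and $\varepsilon$, including the logarithmic factor.

## 1. Introduction

We study the sum-of-ratios problem
$$\rho:=\min_{\mathbf x\in\mathbf K}\sum_{i=1}^N\frac{p_i(\mathbf x)}{q_i(\mathbf x)},\qquad \mathbf K:=\{\mathbf x\in\mathbb R^n\mid g_1(\mathbf x)\ge0,\dots,g_m(\mathbf x)\ge0\},\tag{SRFO}$$
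with real polynomial data. Let $\mathcal Q(\mathbf g)$ be the quadratic module generated by the $g_j$. Our standing hypotheses are the following.

**Assumption 1.1.** (i) $\mathbf K\neq\emptyset$, and $R^2-x_1^2-\dots-x_n^2\in\mathcal Q(\mathbf g)$ for some $R>0$. (ii) Each $q_i$ is positive on $\mathbf K$, and all $p_i,q_i$ have degree at most $d$, where $d\ge1$.

For $N=1$, lower bounds on $\rho$ come from SOS certificates for $p_1-cq_1$ [13], so their convergence rate is governed by degree bounds in Putinar's Positivstellensatz. Polynomial bounds involving a Łojasiewicz exponent were obtained in [3, 12]. Recently, Blomenhofer et al. [4] and Zhao and Gan [17] showed that, for a polynomial of fixed degree with positivity margin $\varepsilon$, the worst-case order is $\Theta(\varepsilon^{-1/2}\log^2(1/\varepsilon))$.

For $N>1$, Bugarin, Henrion, and Lasserre [6] introduced a moment hierarchy that avoids a common denominator. Guo, Wang, and Zheng [11] derived its SOS dual, in which the ratios are replaced by polynomial minorants $h_i$, and a block-diagonal variant adapted to sign symmetries. When the origin is interior to $\mathbf K$, they proved that an order doubly exponential in $N/\varepsilon$ gives accuracy $\varepsilon$ [11, Theorem 3.7]. For the block-diagonal variant they proved convergence without a rate [11, Theorem 4.7]. (We refer to the arXiv version. The journal version, whose text we have not consulted, also cites [3].) General methods for turning effective Positivstellensätze into rates for moment problems appear in [9, 15].

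The optimal bounds of [4, 17] do not settle the case $N>1$. Their constants depend in an unspecified way on the degree of the polynomial being certified, while the degrees of the $h_i$ must in general grow with $1/\varepsilon$ (Example 5.4). Clearing denominators produces a polynomial of degree up to $Nd$, whose relative positivity margin can be exponentially small in $N$.

To state our results, put $\|f\|:=\sum_\alpha|f_\alpha|R^{|\alpha|}$ and
$$\kappa_i:=\frac{\|q_i\|}{\min_{\mathbf K}q_i},\quad \mu_i:=\max\Big\{\max_{\mathbf K}\Big|\frac{p_i}{q_i}\Big|,\frac{\|p_i\|}{\|q_i\|}\Big\},\quad \kappa:=\max_i\kappa_i,\quad \Lambda:=\sum_{i=1}^N\mu_i\kappa_i .$$
If $\mathbf K$ has interior points, then $\kappa_i$ and $\mu_i$ are comparable to $\max_{\mathbf K}q_i/\min_{\mathbf K}q_i$ and $\max_{\mathbf K}|p_i/q_i|$, by equivalence of norms.

**Contributions.**

1. We prove that accuracy $\varepsilon$ is reached whenever
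$$k\ge C\sqrt\Gamma\log^2\Gamma,\qquad \Gamma:=\max\{2,\kappa,\Lambda/\varepsilon\},$$
where $C$ depends only on $\mathbf g$, $R$ and $d$ (Theorem 5.2). No interior point or constraint qualification is needed. For $N=1$ this follows from [17]. The new point is that the same bound holds for any number of ratios, with a constant independent of $N$.
2. The bound also holds for the sign symmetry adapted hierarchy, with explicit minorants $h_i$ of degree $O(\sqrt{\kappa_i}\log\Gamma)$.
3. Using the lower bound of [4], we show that the order $\sqrt\Gamma\log^2\Gamma$ is necessary in the worst case for all $N\ge1$, $\kappa\ge2$ and $\varepsilon>0$. The factor $\sqrt\kappa$ is necessary on every $\mathbf K$ with interior points.

Section 2 sets up notation and the relaxations. Section 3 proves a Positivstellensatz for local models of the objective. Section 4 constructs an SOS partition of unity adapted to all denominators at once. Section 5 combines these tools and proves sharpness.

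## 2. Notation and Preliminaries

Let $V:=\mathbb R[\mathbf x]_d$ and $M:=\dim V$. We write $\Sigma$ for the cone of SOS polynomials, and $\mathcal Q_k(\mathbf g)$ for the set of sums $\sigma_0+\sum_j\sigma_jg_j$ with $\sigma_j\in\Sigma$ and all terms of degree at most $2k$.

After a dilation we may take $R=1$. Then $\|\cdot\|$ is the $\ell^1$ norm of the coefficients. It is submultiplicative and dominates the supremum norm on $\mathbf K$. Adjoining $1-\sum_ix_i^2$ to $\mathbf g$ shifts orders by at most a constant. We may therefore assume that a positive multiple of this polynomial is among the $g_j$, and that $\|g_j\|\le1/2$ for all $j$.

### 2.1. Sums of squares and certified inequalities

Let $0<\delta\le\delta_0$ and put
$$L:=\log(1/\delta),\qquad D:=\delta^{-1/2}L^2 .$$
All constants, including the sufficiently small $\delta_0$ and those in $O(\cdot)$, depend only on $\mathbf g$, $R$ and $d$. For polynomials of degree $O(D)$, we write
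$$X\preceq Y\quad\text{if }Y-X\in\mathcal Q_{O(D)}(\mathbf g),\qquad\qquad X\lhd Y\quad\text{if }X^2\preceq Y^2 .$$
By the Markov–Lukács theorem, a univariate polynomial $\phi\ge0$ on $[\alpha,\beta]$, with $\alpha<\beta$, can be written as
$$\phi=(t-\alpha)\sigma_1+(\beta-t)\sigma_2,\qquad \sigma_1,\sigma_2\in\Sigma,\quad\deg\sigma_1,\deg\sigma_2\le\deg\phi.\tag{2.1}$$

**Lemma 2.1.** *Let $\alpha,\beta>0$.*

1. *If $X\preceq Y$ and $\sigma\in\Sigma$, then $\sigma X\preceq\sigma Y$. If $X\lhd\alpha$, then $\pm X\preceq\alpha$.*
2. *If $X\lhd\alpha Y$ and $X'\lhd\beta Y$, then $X+X'\lhd(\alpha+\beta)Y$. If $X\lhd Y$ and $X'\lhd Y'$, then $XX'\lhd YY'$.*
3. *$X\lhd\|X\|$.*
4. *Let $\alpha<\beta$, $\alpha\preceq X\preceq\beta$, $\deg X=O(1)$, and let $\phi\in\mathbb R[t]$ have degree $O(D)$. Then $\phi(X)\lhd\max_{[\alpha,\beta]}|\phi|$. If $\phi\ge0$ on $[\alpha,\beta]$, then $\phi(X)\succeq0$.*

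*Proof.* For (1), use $2\alpha(\alpha\pm X)=(\alpha\pm X)^2+\alpha^2-X^2$. For (2), use
$$(\alpha+\beta)\Big(\frac{X^2}{\alpha}+\frac{X'^2}{\beta}\Big)-(X+X')^2=\frac{(\beta X-\alpha X')^2}{\alpha\beta}$$
and $Y^2Y'^2-X^2X'^2=Y'^2(Y^2-X^2)+X^2(Y'^2-X'^2)$. Part (3) follows from (2) and $x_i\lhd1$. Part (4) follows from (2.1). ∎

We use these rules without further mention. Their proofs only add certificates and multiply them by squares. Hence the order stays $O(D)$ in sums of any length, and in products whose factors have total degree $O(D)$.

**Theorem 2.2** ([17, Theorem 1.1]; see also [4, Theorem 2.2]). *If $f\in V$, $\|f\|=O(1)$ and $f\ge0$ on $\mathbf K$, then $f+\delta\succeq0$.*

In particular, $\delta\preceq b\preceq1$ for every $b$ in
$$\mathcal P:=\{b\in V\mid\|b\|\le1,\ b\ge2\delta\text{ on }\mathbf K\}.$$

**Lemma 2.3.** *For $0<\zeta\le\alpha\le1/2$, there is $r_{\alpha,\zeta}\in\mathbb R[t]$ of degree $O(\alpha^{-1/2}\log(1/\zeta))$ with $|t\,r_{\alpha,\zeta}(t)^2-1|\le\zeta$ on $[\alpha,2]$.*

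*Proof.* The ellipse with foci $\alpha,2$ through $\alpha/2$ has Bernstein parameter at least $1+\sqrt\alpha$. Inside it, $t^{-1/2}$ is analytic and bounded by $\sqrt{2/\alpha}$. Bernstein's theorem [16, Theorem 8.2] gives an approximation of degree $s$ with error at most $3\alpha^{-1}(1+\sqrt\alpha)^{-s}$ on $[\alpha,2]$. Choose $s$ so that this is at most $\zeta/5$. ∎

### 2.2. The SOS relaxations

The relaxation of order $k$ in [11] is
$$\rho_k:=\left\{\begin{aligned}\sup_{c,h_i}\ \ &c\\ \text{s.t. }\ &p_1+\Big(\sum_{i=2}^Nh_i-c\Big)q_1\in\mathcal Q_k(\mathbf g),\\ &p_i-h_iq_i\in\mathcal Q_k(\mathbf g),\quad 2\le i\le N,\\ &\deg h_i\le2k-\max\{\deg q_1,\deg q_i\},\quad 2\le i\le N.\end{aligned}\right.\tag{D$k$}$$
By weak duality, a lower bound on $\rho_k$ also applies to the moment relaxation of [6].

For $i\ge2$, let $\mathcal R_i$ be the group of sign changes of the variables that fix $p_i,q_i,g_1,\dots,g_m$. Let $\mathcal R_1$ be the group of those that fix all the data. The sign symmetry adapted relaxation (SD$k$) imposes two further conditions. Each $h_i$ must be $\mathcal R_i$-invariant. In the $i$-th certificate, the $(\alpha,\beta)$ entry of every Gram matrix must vanish unless $\mathbf x^{\alpha+\beta}$ is $\mathcal R_i$-invariant. Its optimum $\rho_k^{\rm s}$ satisfies $\rho_k^{\rm s}\le\rho_k\le\rho$.

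## 3. A Positivstellensatz for local models

In this section we certify polynomials that become nonnegative on $\mathbf K$ after a rational penalty is added. We follow the strategy of Zhao and Gan [17]: take a Stengle identity, remove products of generators with a multiplier built from Newman's approximation [14], and amplify with a Chebyshev polynomial. Lemmas 3.1 and 3.2 are variants of the tools in [17, Sections 4–5]. The new step is to carry this out over a ring with $O(L)$ square roots adjoined, merging one Stengle identity for each dyadic scale.

### 3.1. Preorderings and multipliers

For a list $\mathbf c$ of $O(L)$ polynomials of bounded degree, let $\mathcal T(\mathbf c)$ consist of the sums $\sum_I\sigma_Ic^I$, where $c^I:=\prod_{l\in I}c_l$ and $\sigma_I\in\Sigma$ has degree $O(D)$. Put $\mathbf g_\eta:=(g_j+\eta)_j$. For small $\eta$ we have $4-\sum_i x_i^2\in\mathcal T(\mathbf g_\eta)$. The proof of Lemma 2.1(3), in the variables $\mathbf x/2$, then gives
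$$2^{\deg X}\|X\|\pm X\in\mathcal T(\mathbf g_\eta),\quad\text{with certificates of degree }O(\deg X).\tag{3.1}$$

**Lemma 3.1.** *There is a constant $C_0\ge1$ such that the following holds with $\eta:=\delta^{C_0}$. If $\deg P\le2d$, $\|P\|\le\delta^{-2}$ and $P\ge\delta$ on $\mathbf K$, then some polynomial $s$ with $\|s\|\le\delta^{-O(1)}$ satisfies*
$$s-1\in\mathcal T(\mathbf g_\eta),\qquad sP-1\in\mathcal T(\mathbf g_\eta),$$
*with certificates of degree $O(1)$.*

*Proof.* The polynomials $P_0$ of degree at most $2d$ with $\|P_0\|\le2$ and $P_0\ge0$ on $\mathbf K$ form a compact semialgebraic set. By the finiteness theorem [5, Theorem 2.7.2], it is a finite union of basic closed sets. On the product of $\mathbf K$ with each of them, apply the Krivine–Stengle theorem [5, Corollary 4.4.3], treating the coefficients of $P_0$ as variables. Specializing the coefficients gives
$$s_0P_0=P_0^{2e}+t_0,\qquad s_0,t_0\in\mathcal T(\mathbf g),$$
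where all SOS multipliers have degree and norm $O(1)$. After multiplying by even powers of $P_0$, we may use a single exponent $e\ge1$.

Take $\epsilon:=\delta^3/2$ and $P_0:=\delta^2P-2\epsilon$. Then
$$(s_0+\epsilon^{2e-1})\delta^2P-\epsilon^{2e}=t_0+2\epsilon s_0+\big(P_0^{2e}+\epsilon^{2e-1}P_0+\epsilon^{2e}\big).$$
The last bracket is SOS, because $t^{2e}+t+1\ge0$ on $\mathbb R$. Replace $\mathbf g$ by $\mathbf g_\eta$ in the representations of $s_0,t_0$, and call the results $s_1,t_1$. The identity then holds up to an error of degree $O(1)$ and norm $O(\eta)$. With $C_0:=6e+1$, (3.1) absorbs this error into $\epsilon^{2e}/2$. Thus $s:=2\epsilon^{-2e}(s_1+\epsilon^{2e-1})$ satisfies $s-1\in\mathcal T(\mathbf g_\eta)$ and $\delta^2sP-1\in\mathcal T(\mathbf g_\eta)$, which proves the lemma. ∎

From now on $\eta=\delta^{C_0}$. In the rest of this section, $r:=r_{\delta,\delta^3}$.

**Lemma 3.2.** *Let $\mathbf b=(b_1,\dots,b_\nu)$ be a list in $\mathcal P$ with $\nu=O(L)$, and put $W_b:=\prod_ir(b_i)^2$. There is $W_g\in1+\Sigma$, of degree $O(L)$ and norm $e^{O(L^2)}$, such that*
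$$W_bX\succeq0\ \text{ for }X\in\mathcal T(\mathbf b),\qquad W_gW_bX\succeq0\ \text{ for }X\in\mathcal T(\mathbf g_\eta,\mathbf b).$$

*Proof.* Fix an integer $w\ge1$ with $(1+3^{1-w})^m\le3/2$, and write
$$F(t):=\prod_{j=0}^{\lceil\log_2(1/\eta)\rceil}(1+2^jt)^w=B(t)+tA(t)$$
with $A,B$ even. Both have nonnegative coefficients and constant term at least $1$, so they lie in $1+\Sigma$. Their norms are at most $F(1)=e^{O(L^2)}$. For $t\in[\eta,1]$, some index $j$ has $1\le2^jt\le2$, so $|F(-t)|\le3^{-w}F(t)$. Hence $B(t)\ge F(t)/3$ and
$$|tA(t)-B(t)|=|F(-t)|\le3^{1-w}B(t).$$

To each member $c_l$ of $(\mathbf g_\eta,\mathbf b)$ attach a triple $(A_l,B_l,\epsilon_l)$. It is $(A(c_l),B(c_l),3^{1-w})$ for members of $\mathbf g_\eta$, and $(r(c_l)^2,1,\delta^3)$ for members of $\mathbf b$. Then
$$A_l,B_l\in\Sigma,\qquad c_lA_l-B_l\lhd\epsilon_lB_l,\qquad\prod_l(1+\epsilon_l)\le2,$$
and the degrees add up to $O(D)$. Expanding $\prod_{l\in I}(B_l+(c_lA_l-B_l))$ gives $c^IA^I-B^I\lhd B^I$. This says that
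$$2c^IA^IB^I\succeq(c^IA^I)^2\succeq0 .$$
Put $W_g:=\prod_j(AB)(g_j+\eta)$. Then $W_gW_bc^I$ is an SOS multiple of $c^IA^IB^I$. So is $W_bc^I$ when $I$ involves only $\mathbf b$. ∎

### 3.2. The local certificate

**Proposition 3.3.** *There is a constant $C_1$ with the following property. Let $\nu\ge0$ be arbitrary. Let $b_i\in\mathcal P$, $\beta_i\in[\delta,1]$ and $\lambda_i\ge0$ for $1\le i\le\nu$, with $\sum_i\lambda_i\le1$. Let $\ell\in V$ with $\|\ell\|\le1$. If*
$$\ell+\sum_i\lambda_i\frac{(b_i-\beta_i)^2}{b_i+\beta_i}\ge0\quad\text{on }\mathbf K,\tag{3.2}$$
*then*
$$\ell+C_1\sum_i\lambda_i\frac{(b_i-\beta_i)^2}{\beta_i}+C_1\delta\succeq0.\tag{3.3}$$

The polynomial in (3.3) can have norm of order $1/\delta$ and margin of order $\delta$. A direct application of Theorem 2.2 would therefore give order $\delta^{-1}L^2$ instead of $D$.

*Proof.* Put $y_i:=b_i-\beta_i$, $J:=\lceil\log_2(1/\delta)\rceil$ and $\gamma_j:=2^j\delta$ for $0\le j\le J$. Thus $1\le\gamma_J<2$.

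*Step 1: one polynomial inequality for each scale.* Consider the compact set
$$\mathcal X_j:=\Big\{\sum_i\lambda_i\theta_iy_i\ \Big|\ \theta\in[-1,1]^\nu,\ \sum_i\lambda_i\theta_i^2\beta_i\le\gamma_j\Big\}\subset V.$$
Choose from $\mathcal X_j$ a basis of its span with maximal absolute determinant, and pad it with zeros to get $\xi_{j1},\dots,\xi_{jM}$. By Cramer's rule, each element of $\mathcal X_j$ is a combination of these with coefficients in $[-1,1]$. We claim that
$$P_j:=\ell+2\gamma_j+\frac M{\gamma_j}\sum_l\xi_{jl}^2\ \ge\ \delta\quad\text{on }\mathbf K.$$

Evaluate everything at a point of $\mathbf K$, and let $h:=\sum_i\lambda_iy_i^2/(b_i+\beta_i)$. By (3.2), $\ell\ge-h$. If $h\le\gamma_j$, the claim follows. Otherwise, the numbers $\theta_i:=\sqrt{\gamma_j/h}\;y_i/(b_i+\beta_i)$ define an element of $\mathcal X_j$ whose value at the point is $\sqrt{\gamma_jh}$. Hence $\gamma_jh\le M\sum_l\xi_{jl}^2$, and the claim follows again.

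Since $\|P_j\|=O(1/\delta)$, Lemma 3.1 applies to $P_j$ and gives a multiplier $s_j$. Put $s:=\prod_js_j$. Then $\|s\|\le e^{O(L^2)}$ and
$$s-1\in\mathcal T(\mathbf g_\eta),\qquad sP_j-1\in\mathcal T(\mathbf g_\eta)\quad(0\le j\le J).\tag{3.4}$$
Hypothesis (3.2) is not used again.

*Step 2: reduction to $\nu=O(L)$.* Let $\theta^{jl}$ be a coefficient vector defining $\xi_{jl}$. The vectors
$$\Big(1,\ y_i^2/\beta_i,\ \big(\theta^{jl}_iy_i,\ (\theta_i^{jl})^2\beta_i\big)_{j,l}\Big),\qquad 1\le i\le\nu,$$
lie in a space of dimension $O(L)$. By Carathéodory's theorem, we can replace $(\lambda_i)$ by nonnegative weights with $O(L)$ nonzero entries and the same weighted sum of these vectors. This preserves $\sum_i\lambda_i$, the polynomial in (3.3), and the memberships $\xi_{jl}\in\mathcal X_j$. So we may assume $\nu=O(L)$.

*Step 3: merging the scales.* Work in the ring
$$\mathcal B:=\mathbb R[\mathbf x,u_1,\dots,u_\nu]/(u_1^2-b_1,\dots,u_\nu^2-b_\nu).$$
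Write $X\le_{\mathcal B}Y$ if $Y-X$ lies in the preordering of $\mathcal B$ generated by $\mathbf g_\eta$, with squares represented by polynomials of degree $O(D)$. Put $t_i:=\sqrt{\beta_i}$ and $H:=\sum_i\lambda_i(u_i-t_i)^2$. By (3.1),
$$H\le_{\mathcal B}2\sum_i\lambda_i(b_i+\beta_i)\le_{\mathcal B}C_2:=2^{d+2}.$$
For $|\theta|\le1$, the identity
$$2(u_i-t_i)^2+\theta^2\beta_i\pm\theta y_i=(1\pm\theta)(u_i-t_i)^2+(u_i-t_i\pm\theta t_i)^2$$
holds in $\mathcal B$. So both $2H+\gamma_j+\xi_{jl}$ and $2H+\gamma_j-\xi_{jl}$ are SOS there. Multiplying them gives $\xi_{jl}^2\le_{\mathcal B}(2H+\gamma_j)^2\le_{\mathcal B}8H^2+2\gamma_j^2$. Therefore
$$P_j\le_{\mathcal B}\ell+8M^2(\gamma_j+H^2/\gamma_j).\tag{3.5}$$

We average these inequalities with the SOS weights $\phi_0:=1$ and $\phi_j:=H^j/(\gamma_1\cdots\gamma_j)$. They satisfy $\gamma_j\phi_j=H\phi_{j-1}$ for $j\ge1$, and $H\phi_j/\gamma_j=2\phi_{j+1}$ for $j<J$. Also $H\phi_J/\gamma_J\le_{\mathcal B}C_2\phi_J$. With $\Phi:=\sum_{j=0}^J\phi_j$, it follows that
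$$\sum_j\phi_j(\gamma_j+H^2/\gamma_j)\le_{\mathcal B}\big(\delta+(3+C_2)H\big)\Phi .$$
Put $C_3:=8M^2(3+C_2)$, $G:=\ell+C_3(H+\delta)$ and $S:=s\Phi$. By (3.4) and (3.5),
$$1\le_{\mathcal B}\Phi\le_{\mathcal B}\sum_j\phi_jsP_j\le_{\mathcal B}SG.\tag{3.6}$$
Moreover, $0\le_{\mathcal B}S$, and $G\le_{\mathcal B}C_4$ for a constant $C_4\ge1$. As a polynomial in $(\mathbf x,\mathbf u)$, $S$ has degree $O(L)$ and $\ell^1$ norm $e^{O(L^2)}$.

*Step 4: Chebyshev amplification.* Let $A$ be a large constant, to be fixed at the end. Let $T$ be the Chebyshev polynomial of degree $\lceil AD\rceil$, and put $U(t):=T(1-2t/C_4)$. By (2.1),
$$C_4-tU(t)^2=t\sigma_1(t)+(C_4-t)\sigma_2(t),\qquad\sigma_1,\sigma_2\in\Sigma.$$
Substitute $t=G$, multiply by $S$, and use (3.6) to get
$$U(G)^2\le_{\mathcal B}SG\,U(G)^2\le_{\mathcal B}C_4S.\tag{3.7}$$
Put $\epsilon:=C_4/U(-\delta)$. Since $U(-\delta)\ge\frac12(1+2\sqrt{\delta/C_4})^{AD}$, we have
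$$\epsilon\le2C_4\exp(-AL^2/\sqrt{C_4}).$$
For $t\le-\delta$, both $U(t)\ge U(-\delta)$ and $U(t)\ge|t|/C_4$ hold. So $t+\delta+\epsilon U(t)^2$ is nonnegative on $\mathbb R$, and
$$G+\delta+\epsilon U(G)^2\ \text{ is SOS in }\mathcal B.\tag{3.8}$$

*Step 5: return to $\mathbb R[\mathbf x]$.* The ring $\mathcal B$ is free over $\mathbb R[\mathbf x]$ with basis the squarefree monomials $u^I$. Let $\operatorname{tr}$ denote the coefficient of $u^\emptyset$. We have $\operatorname{tr}\big((\sum_IX_Iu^I)^2\big)=\sum_IX_I^2b^I$, so $\operatorname{tr}$ maps sums of squares into $\mathcal T(\mathbf b)$. It multiplies degrees by at most $d$. It does not increase $\ell^1$ norms, because $\|b_i\|\le1$.

Define
$$\sigma:=\prod_i(u_i+t_i)^2,\qquad\Pi:=\operatorname{tr}\sigma=\prod_i(b_i+\beta_i),\qquad X:=\operatorname{tr}(\sigma U(G)^2)\in\mathcal T(\mathbf b),$$
$$Z:=\ell+C_3\sum_i\lambda_iy_i^2/\beta_i+(C_3+1)\delta .$$
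With $\Pi_i:=\Pi/(b_i+\beta_i)$, we have $\operatorname{tr}(\sigma(u_i-t_i)^2)=y_i^2\Pi_i$. Hence
$$\Pi Z-\operatorname{tr}(\sigma(G+\delta))=C_3\sum_i\lambda_iy_i^2\Pi_ib_i/\beta_i\in\mathcal T(\mathbf b).$$
It now follows from (3.8) and (3.7) that
$$\Pi Z+\epsilon X\in\mathcal T(\mathbf b),\qquad C_4\operatorname{tr}(\sigma S)-X\in\mathcal T(\mathbf g_\eta,\mathbf b).$$
Lemma 3.2 and $W_g-1\in\Sigma$ give
$$-W_b\Pi Z\preceq\epsilon W_bX\preceq\epsilon W_gW_bX\preceq\epsilon C_4W_bW_g\operatorname{tr}(\sigma S)\preceq\epsilon\,e^{O(L^2)}W_b.\tag{3.9}$$
The last step uses $\|W_g\operatorname{tr}(\sigma S)\|\le e^{O(L^2)}$, a bound that does not involve $A$.

Multiply (3.9) by the square $W:=\prod_i[b_i\,r(b_i)\,r(b_i+\beta_i)]^2$, which has degree $O(D)$. The polynomial $\Theta:=WW_b\Pi$ is a product of $3\nu$ factors $c\,r(c)^2$ with $\delta\preceq c\preceq2$. Therefore
$$\Theta-1\lhd(1+\delta^3)^{3\nu}-1\le\delta^2,\qquad WW_b\lhd(2/\delta)^\nu=e^{O(L^2)}.$$
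For a sufficiently large constant $A$, we obtain $\Theta Z\succeq-\delta$. Since $\|Z\|=O(1/\delta)$, we also have $(\Theta-1)Z\lhd O(\delta)$. Thus $Z\succeq-O(\delta)$, which implies (3.3). ∎

**Remark 3.4.** For $\nu=0$ the proof does not use Theorem 2.2, and it yields that theorem after rescaling $\delta$ by a constant. So our upper bound depends only on classical results.

## 4. An SOS partition of unity

We next construct one partition of unity that localizes $\sqrt b$ to scale $\sqrt\delta$ for all $b\in\mathcal P$ simultaneously. This is the scale of the Dubiner metric, used for pointwise polynomial localization on convex bodies in [7, 8]. Squared kernels play a related role on the hypercube in [10]. The determinant argument below is borrowed from the construction of barycentric spanners in [2].

**Lemma 4.1.** *Let $0<\zeta\le\delta$, and let $(I_j)$ be a finite Borel partition of $[0,2]$. There are univariate SOS polynomials $\varphi_j$ of degree $O(\delta^{-1/2}\log(1/\zeta))$ such that, for $t\in[\delta,1]$:*

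1. *$1-2\zeta\le\sum_j\varphi_j(t)\le1$;*
2. *$\varphi_j(t)\le\zeta$ if $|\sqrt t-\sqrt{t'}|>\sqrt\delta$ for all $t'\in I_j$.*

*Proof.* Let $s:=\lceil2\pi/\sqrt\delta\rceil$ and consider the nonnegative trigonometric polynomial
$$\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^{2w}.$$
It is at most $4^{-w}$ for $\sqrt\delta\le|\theta|\le\pi$. Its mean is at least $1/(2ws)$, since it equals $1$ at $0$ and each Fourier coefficient is bounded by the mean. Normalize it to a probability density on the circle. For a suitable $w=O(\log(1/\zeta))$, its mass outside $[-\sqrt\delta,\sqrt\delta]$ is at most $\zeta$.

Convolving this density with $\mathbf 1_{I_j}(1-\cos\theta)$ gives a polynomial $S_j$ in $t=1-\cos\theta$. The $S_j$ are nonnegative on $[0,2]$ and sum to $1$. They satisfy (2), because $\sqrt{1-\cos\theta}$ is $1$-Lipschitz. Write $S_j=t\sigma_j+(2-t)\sigma_j'$ as in (2.1). With $r:=r_{\delta,\zeta}$, put
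$$\varphi_j:=\frac{t^2r(t)^2\sigma_j+(2-t)^2r(2-t)^2\sigma_j'}{1+\zeta}\in\Sigma .$$
Then $(1-2\zeta)S_j\le\varphi_j\le S_j$ on $[\delta,1]$, which gives both assertions. ∎

**Proposition 4.2.** *There are finitely many $\psi_\tau\in\Sigma$ of degree $O(D)$, and probability measures on $\mathbf K$ with integrals denoted by $\langle\cdot\rangle_\tau$, such that*
$$1-\sum_\tau\psi_\tau\lhd\delta,\qquad\sum_\tau\psi_\tau\frac{(b-\langle b\rangle_\tau)^2}{\langle b\rangle_\tau}\preceq O(\delta)\quad\text{for all }b\in\mathcal P.\tag{4.1}$$

*Proof.* Let $\zeta:=\delta^{A}$ with a constant $A\ge3$ to be fixed, and put $\zeta':=\zeta/\delta^2$. We grow a tree. Each node carries a polynomial $\psi\in\Sigma$ and a basis $1,v_2,\dots,v_M$ of $V$ such that
$$\psi\lhd1,\qquad\|v_l\|\le1/\delta,\qquad\psi v_l^2\preceq\psi+\zeta'\quad(2\le l\le M).\tag{4.2}$$
The root carries $\psi=1$ and the monomial basis. If $v=\sum_{l\ge2}c_lv_l$ with $\sum_l|c_l|=1$, then $\sum_l|c_l|v_l^2-v^2\in\Sigma$. Hence
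$$\psi v^2\preceq\psi+\zeta'.\tag{4.3}$$
There are three kinds of nodes.

*Discarded nodes.* Suppose that no probability measure on $\mathbf K$ satisfies $|\langle v_l\rangle|\le2$ for all $l$. Separating the compact convex set of vectors $(\langle v_l\rangle)_l$ from the cube $[-2,2]^{M-1}$ gives a polynomial $v$ as in (4.3) with $v>2$ on $\mathbf K$. Theorem 2.2, applied to $2\delta(v-2)$, gives $v\succeq3/2$. Therefore
$$3\psi\preceq2\psi v\preceq\psi+\psi v^2\preceq2\psi+\zeta',$$
and so $\psi^2\preceq\psi\preceq\zeta'$. Such a node has no children.

At every other node, fix a probability measure with $|\langle v_l\rangle|\le2$ for all $l$. For $b=c_1+\sum_{l\ge2}c_lv_l$, put $\omega(b):=3\sum_{l\ge2}|c_l|$. For $v$ as in (4.3) we have $|\langle v\rangle|\le2$, so $3v^2+6-(v-\langle v\rangle)^2\in\Sigma$. Consequently,
$$\psi\,(b-\langle b\rangle)^2\preceq\omega(b)^2(\psi+\zeta').\tag{4.4}$$

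*Final nodes.* Let $C_5:=(60M)^2$. A node that is not discarded is final if $\omega(b)^2\le C_5^2\delta\langle b\rangle$ for all $b\in\mathcal P$. It has no children.

*Split nodes.* In the remaining case, choose $b\in\mathcal P$ such that $\omega:=\omega(b)$ and $\beta:=\langle b\rangle$ satisfy $\omega^2>C_5^2\delta\beta$. Since $\beta\ge2\delta$, we have $\delta<\omega/C_5$. If $t,t'\ge0$, $\min\{t,t'\}\le\beta+3\omega$ and $|\sqrt t-\sqrt{t'}|\le\sqrt\delta$, then
$$|t-t'|\le2\sqrt{\delta(\beta+3\omega)}+\delta\le\frac{5\omega}{\sqrt{C_5}}=\frac\omega{12M}.\tag{4.5}$$

Partition $[\beta-3\omega,\beta+3\omega]\cap[0,2]$ into at most $36M$ intervals $I_1,I_2,\dots$ of length at most $\omega/(6M)$. Let $I_0$ be the rest of $[0,2]$, and take $\varphi_0,\varphi_1,\dots$ from Lemma 4.1. For $j\ge1$, let $\beta_j$ be the midpoint of $I_j$ and put $w_j(t):=6M(t-\beta_j)/\omega$.

For each $j\ge1$ we create a child carrying $\psi\varphi_j(b)$. Its basis is obtained by replacing a $v_l$ with the largest $|c_l|$ by $w_j(b)$. Since this $|c_l|$ is at least $\omega/(3M)$, the absolute determinant of the basis at least doubles.

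We check (4.2) for the child. Clearly $\psi\varphi_j(b)\lhd1$. For the retained basis elements, multiply the old inequality by $\varphi_j(b)$ and use $\varphi_j(b)\preceq1$. For the new element, both $\|w_j(b)\|$ and $\max_{[0,1]}|w_j|$ are at most $18M/\omega\le1/\delta$. If $t\in[\delta,1]$ and $|w_j(t)|>1$, then $t$ is farther than $\omega/(12M)$ from $I_j$, so $\varphi_j(t)\le\zeta$ by (4.5). Hence $\varphi_jw_j^2\le\varphi_j+\zeta'$ on $[\delta,1]$. Substituting $b$ and multiplying by $\psi$ proves the required inequality.

We also bound the loss at a split. Put $e:=1-\sum_{j\ge1}\varphi_j$. On $[\delta,1]$ we have $0\le e\le1$. If moreover $|t-\beta|\le2\omega$, then $e\le\varphi_0+2\zeta\le3\zeta$ by (4.5). Thus
$$e(t)^2\big(2-(t-\beta)^2/\omega^2\big)\le18\zeta^2\le\zeta'\quad\text{on }[\delta,1].$$
Substitute $b$, multiply by $\psi$, and use (4.4) to get $2\psi e(b)^2\preceq\psi e(b)^2+2\zeta'$. It follows that
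$$(\psi e(b))^2\preceq\psi e(b)^2\preceq2\zeta'.$$

*Summation.* In monomial coordinates, the absolute determinant is $1$ at the root and at most $\delta^{-M}$ at every node. So the depth is at most $M\log_2(1/\delta)$, and the tree has at most $\delta^{-C_6}$ nodes, with $C_6$ independent of $A$. Each level adds $O(\delta^{-1/2}L)$ to degrees and certificate orders, so these remain $O(D)$.

Let $\tau$ range over the final nodes. Then $1-\sum_\tau\psi_\tau$ is the sum of the terms $\psi$ from discarded nodes and the terms $\psi e(b)$ from split nodes. Therefore
$$1-\sum_\tau\psi_\tau\lhd\delta^{-C_6}\sqrt{2\zeta'}\le\delta$$
for a sufficiently large constant $A$. By (4.4), the second sum in (4.1) is then $\preceq C_5^2\delta\sum_\tau(\psi_\tau+\zeta')\preceq3C_5^2\delta$. ∎

## 5. Convergence rate analysis

### 5.1. The upper bound

On each piece of the partition, we replace every ratio $a/b$ by its tangent plane in the variables $(a,b)$. The next lemma controls this replacement from both sides.

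**Lemma 5.1.** *Let $a,b\in V$ have norm at most $1$ and satisfy $b/3\le a\le b$ and $b\ge1/\kappa'>0$ on $\mathbf K$. Let $\alpha,\beta$ be their integrals against a probability measure on $\mathbf K$. Put $f_0:=\alpha/\beta$ and $\ell:=f_0+(a-f_0b)/\beta$. Then $\|\ell\|\le3\kappa'$,*
$$a-\ell b+\frac{(a-\alpha)^2}{4\alpha}\in\Sigma,\tag{5.1}$$
*and*
$$\frac ab\le\ell+3\kappa'\Big(\frac{(a-\alpha)^2}{a+\alpha}+\frac{(b-\beta)^2}{b+\beta}\Big)\quad\text{on }\mathbf K.\tag{5.2}$$

*Proof.* The norm bound follows from $0<f_0\le1$ and $1/\kappa'\le\beta\le1$. We have $a-\ell b=-(a-f_0b)(b-\beta)/\beta$. Hence the polynomial in (5.1) equals $\big(a-\alpha-2f_0(b-\beta)\big)^2/(4\alpha)$.

On $\mathbf K$, put $f:=a/b\in(0,1]$. Then $(f-f_0)(b+\beta)=2(a-\alpha)-(f+f_0)(b-\beta)$, so
$$f-\ell=-\frac{(f-f_0)(b-\beta)}\beta\le\kappa'\,\frac{(a-\alpha)^2+3(b-\beta)^2}{b+\beta}.$$
Since $a+\alpha\le b+\beta$, this proves (5.2). ∎

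**Theorem 5.2.** *Under Assumption 1.1, there is a constant $C$, depending only on $\mathbf g$, $R$ and $d$, with the following property. For every $N\ge1$ and $\varepsilon>0$,*
$$\rho-\varepsilon\le\rho_k^{\rm s}\le\rho_k\le\rho\qquad\text{whenever}\qquad k\ge C\sqrt\Gamma\log^2\Gamma,\quad\Gamma=\max\{2,\kappa,\Lambda/\varepsilon\}.$$
*This accuracy is attained by a feasible point with $\deg h_i\le C\sqrt{\kappa_i}\log\Gamma$. Consequently, for another such constant $C'$,*
$$\rho-\rho_k\le\rho-\rho_k^{\rm s}\le C'\Lambda\,\frac{\log^4k}{k^2}\qquad\text{for all }k\ge C'\sqrt\kappa\log^2(2\kappa).\tag{5.3}$$

*Proof.* If $\Lambda=0$, all $p_i$ vanish and we take $c=0$ and $h_i=0$. So assume $\Lambda>0$. Let $\delta:=c_0/\Gamma$, where $c_0\le\min\{\delta_0,1/6\}$ is a small constant. Then $D=O(\sqrt\Gamma\log^2\Gamma)$.

*Step 1: normalization.* Put
$$b_i:=\frac{q_i}{\|q_i\|},\qquad a_i:=\frac23b_i+\frac{p_i}{3\mu_i\|q_i\|},$$
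omitting the last term if $p_i=0$. These polynomials have norm at most $1$, and on $\mathbf K$ they satisfy $b_i/3\le a_i\le b_i$ and $b_i\ge1/\kappa_i\ge6\delta$. Thus $a_i,b_i\in\mathcal P$, and
$$p_i/q_i=\mu_i(3a_i/b_i-2).$$
Theorem 2.2 gives $1/(2\kappa_i)\preceq b_i\preceq1$. Define $\sigma_i:=r_{1/(2\kappa_i),\,\delta^3}(b_i)^2\in\Sigma$ and $E_i:=1-b_i\sigma_i$. Then
$$\deg\sigma_i=O(\sqrt{\kappa_i}\,L),\qquad\sigma_i\lhd4\kappa_i,\qquad E_i\lhd\delta^3 .$$
Since $|\rho|\le\sum_i\mu_i\le\Lambda$, the polynomial
$$Y:=\sum_{i=1}^N\mu_i(3a_i\sigma_i-2)-\rho$$
satisfies $Y\lhd15\Lambda$.

*Step 2: a certified lower bound for $Y$.* Take the partition of Proposition 4.2, and put $\Psi:=\sum_\tau\psi_\tau$, so that $\Psi\preceq2$. Let $\alpha_{i\tau}:=\langle a_i\rangle_\tau$ and $\beta_{i\tau}:=\langle b_i\rangle_\tau$. Let $\ell_{i\tau}$ be the corresponding polynomial of Lemma 5.1, and put
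$$\ell_\tau:=\sum_i\mu_i(3\ell_{i\tau}-2)-\rho .$$
Then $\|\ell_\tau\|\le12\Lambda$. By (5.2) and the definition of $\rho$,
$$\ell_\tau+9\sum_i\mu_i\kappa_i\Big(\frac{(a_i-\alpha_{i\tau})^2}{a_i+\alpha_{i\tau}}+\frac{(b_i-\beta_{i\tau})^2}{b_i+\beta_{i\tau}}\Big)\ge0\quad\text{on }\mathbf K.$$
After division by $18\Lambda$, Proposition 3.3 applies with $\nu=2N$ and gives
$$\ell_\tau+9C_1\sum_i\mu_i\kappa_i\Big(\frac{(a_i-\alpha_{i\tau})^2}{\alpha_{i\tau}}+\frac{(b_i-\beta_{i\tau})^2}{\beta_{i\tau}}\Big)+18C_1\Lambda\delta\succeq0 .$$
Multiply by $\psi_\tau$, sum over $\tau$, and use (4.1). This yields
$$\sum_\tau\psi_\tau\ell_\tau\succeq-O(\Lambda\delta).\tag{5.4}$$

Next, $a_i\sigma_i-\ell_{i\tau}=\sigma_i(a_i-\ell_{i\tau}b_i)-E_i\ell_{i\tau}$. By (5.1) and (4.1),
$$\sum_\tau\psi_\tau(a_i\sigma_i-\ell_{i\tau})\succeq-\frac{\sigma_i}4\sum_\tau\psi_\tau\frac{(a_i-\alpha_{i\tau})^2}{\alpha_{i\tau}}-3\kappa_i\delta^3\Psi\succeq-O(\kappa_i\delta).$$
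Adding these inequalities to (5.4) with weights $3\mu_i$ gives $\Psi Y\succeq-O(\Lambda\delta)$. Since $(1-\Psi)Y\lhd15\Lambda\delta$, there is a constant $C_7$ with
$$Y\succeq-C_7\Lambda\delta.\tag{5.5}$$

*Step 3: a feasible point.* Define
$$h_i:=\mu_i(3a_i\sigma_i-2-\delta)\quad(1\le i\le N),\qquad c:=\rho-(C_7+2)\Lambda\delta .$$
For small $c_0$ we have $c\ge\rho-\varepsilon$. For every $i$,
$$p_i-h_iq_i=\mu_i\|q_i\|(3a_iE_i+\delta b_i)\succeq\mu_i\|q_i\|(\delta^2-3\delta^3)\ge0 .$$
Put $Y':=\sum_{i=1}^Nh_i-c$. Then $Y'\lhd16\Lambda$, and $Y'\succeq\Lambda\delta$ by (5.5). The polynomial $b_1^2\sigma_1$ is a square and satisfies $b_1^2\sigma_1\succeq\delta/2$. Hence
$$b_1Y'=b_1^2\sigma_1Y'+b_1E_1Y'\succeq\Lambda\delta^2/2-16\Lambda\delta^3\ge0 .$$
It follows that
$$p_1+\Big(\sum_{i=2}^Nh_i-c\Big)q_1=(p_1-h_1q_1)+\|q_1\|\,b_1Y'\succeq0 .$$
So $(c,h_2,\dots,h_N)$ is feasible for (D$k$) for all $k$ above a constant multiple of $D$, and the $h_i$ have the stated degrees.

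*Step 4: sign symmetries.* Each $h_i$ is a polynomial in $p_i$ and $q_i$, so it is $\mathcal R_i$-invariant. Since $\mathcal R_1\subseteq\mathcal R_i$, the polynomial in the $i$-th constraint is $\mathcal R_i$-invariant for every $i$, including $i=1$. Average its certificate, written in the original generators, over $\mathcal R_i$. Each Gram matrix is replaced by an average of its conjugates by diagonal sign matrices. This average is positive semidefinite, and its $(\alpha,\beta)$ entry vanishes unless $\mathbf x^{\alpha+\beta}$ is invariant. Thus the same point is feasible for (SD$k$).

Finally, given $k$ as in (5.3), let $\Gamma_k>1$ solve $C\sqrt{\Gamma_k}\log^2\Gamma_k=k$. For large $C'$ we have $\Gamma_k\ge2\kappa$ and $1/\Gamma_k=O(\log^4k/k^2)$. Taking $\varepsilon=\Lambda/\Gamma_k$ proves (5.3). ∎

### 5.2. Sharpness

**Example 5.3.** Let $n=3$, $R=1$ and
$$\mathbf g=(x_1,\ x_2,\ x_1x_2x_3+x_3^5,\ 1-x_1^2-x_2^2-x_3^2),$$
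so that $\mathbf K$ is the nonnegative part of the unit ball. By [4, Theorem 2.4], there are $c_*,\epsilon_*>0$ such that, for $0<\epsilon\le\epsilon_*$,
$$x_3+\epsilon\in\mathcal Q_k(\mathbf g)\quad\Longrightarrow\quad k\ge c_*\epsilon^{-1/2}\log^2(1/\epsilon).\tag{5.6}$$
That result is announced with a Lean proof. Another example with the same lower bound is given in [17, Theorem 1.1].

For $N\ge1$ and $0<\theta\le1$, take $p_i=x_3$ and $q_i=x_3+\theta$ for all $i$. Then $\rho=0$, $\kappa=1+1/\theta$ and $\Lambda=N/\theta$. Suppose that $\rho_k\ge-\varepsilon$, and choose a feasible point with $-2\varepsilon\le c\le0$. Adding the $N$ constraints of (D$k$) cancels the $h_i$ and gives $Nx_3+|c|(x_3+\theta)\in\mathcal Q_k(\mathbf g)$. Since
$$\frac{|c|\theta}{N+|c|}\le\min\Big\{\theta,\frac{2\varepsilon}\Lambda\Big\}\le\frac2\Gamma,$$
we get $x_3+2/\Gamma\in\mathcal Q_k(\mathbf g)$. By (5.6) for large $\Gamma$, and by $k\ge1$ otherwise,
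$$k\ge c'\sqrt\Gamma\log^2\Gamma$$
with an absolute constant $c'>0$. So the order in Theorem 5.2 is optimal up to a constant for all $N\ge1$, $\kappa\ge2$ and $\varepsilon>0$.

The constraints in Example 5.3 are degenerate. The next example shows that the factor $\sqrt\kappa$ persists however regular the constraints are.

**Example 5.4.** Suppose that $\mathbf K$ has interior points. Choose an affine function $y$ that maps some segment in $\mathbf K$ bijectively onto $[-1,1]$. For $\gamma\ge1$, take $N=2$, $q_1=q_2=1+\gamma^2y^2$ and $p_2=-p_1=1$. Then $\rho=0$ and $\Lambda=2\kappa=\Theta(\gamma^2)$.

Any feasible point satisfies $c\le h_2-1/q_2\le0$ on $\mathbf K$. Suppose that $\deg h_2\le2s$. Restrict $h_2-c/2$ to the segment and take its even part in $y$. With $t=1-2y^2$ and $a=1+2/\gamma^2$, this is a polynomial of degree at most $s$ in $t$ that lies within $|c|/2$ of $(a-1)/(a-t)$ on $[-1,1]$. By Chebyshev's formula [1], the error of best degree-$s$ approximation to $1/(a-t)$ on $[-1,1]$ is $(a-\sqrt{a^2-1})^s/(a^2-1)$. Hence
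$$|c|\ge\frac{2(a-\sqrt{a^2-1})^s}{a+1}\ge\frac12e^{-2s/\gamma}.$$
Accuracy $\varepsilon\le1/4$ therefore requires both $k$ and $\deg h_2$ to be $\Omega(\sqrt\kappa\log(1/\varepsilon))$. When also $\varepsilon\le1/\kappa$, this matches the bound on $\deg h_i$ in Theorem 5.2.

**Remark 5.5.** The constant in Theorem 5.2 is not explicit, because Lemma 3.1 is not. The theorem is a worst-case statement, and it leaves open faster decay in $\varepsilon$ under constraint qualifications, as occurs for polynomial objectives [4]. We have not treated the correlatively sparse relaxations of [6, 11].

## References

[1] N. I. Achieser, *Theory of Approximation*, Ungar, 1956.

[2] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.* 74 (2008).

[3] L. Baldi and B. Mourrain, On the effective Putinar's Positivstellensatz and moment approximation, *Math. Program.* 200 (2023).

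[4] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] F. Bugarin, D. Henrion, and J. B. Lasserre, Minimizing the sum of many rational functions, *Math. Program. Comput.* 8 (2016).

[7] F. Dai and A. Prymak, Optimal polynomial meshes exist on any multivariate convex domain, *Found. Comput. Math.* 24 (2024).

[8] M. Dubiner, The theory of multi-dimensional polynomial approximation, *J. Anal. Math.* 67 (1995).

[9] L. Gamertsfelder and B. Mourrain, The effective countable generalized moment problem, arXiv:2501.09385.

[10] S. Gribling, E. de Klerk, and J. C. Vera, Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies, arXiv:2605.31496.

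[11] F. Guo, J. Wang, and J. Zheng, Exploiting sign symmetries in minimizing sums of rational functions, arXiv:2405.09419; journal version in *Math. Oper. Res.*, doi:10.1287/moor.2024.0541.

[12] O. Heijmans-Kuryatnikova, J. C. Vera, and L. F. Zuluaga, Degree bounds for Positivstellensätze of general semialgebraic sets, arXiv:2605.15821.

[13] D. Jibetean and E. de Klerk, Global optimization of rational functions: a semidefinite programming approach, *Math. Program.* 106 (2006).

[14] D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).

[15] C. Schlosser, M. Tacchi, and A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436.

[16] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[17] Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.
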